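\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\E{\mathrm{E}}
\def\var{\mathrm{var}}
\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cV{\mathcal{V}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cM{\mathcal{M}}
\def\dd{\,\mathrm{d}}

\begin{document}

\title{\bf BASIS-FREE RISK BOUNDS\\ FOR QUANTILE REGRESSION COEFFICIENT FUNCTIONS\\ WITH LONGITUDINAL DATA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantile regression coefficients can be expanded in a basis of functions of the quantile order and fitted by minimizing the integrated check loss. We ask how much predictive accuracy is lost when the basis is enlarged, and show that the loss is bounded independently of the basis. With $n$ independent responses of variance at most $\sigma^2$ and $d$ covariates, the square root of the risk exceeds that of the best approximation in the model by at most $C\sqrt{\sigma d/n}$, where $C$ is a universal constant. The model and the design are arbitrary, no densities are assumed, and there is no logarithmic factor. It follows that the two-level estimator of Frumento, Bottai and Fern\'andez-Val, with $N$ subjects, $T$ occasions and any correct pair of bases, has risk at most $C\sigma(N+d)/(NT)$. This is minimax up to a constant for every $N$, $T$ and design, and matches what is achievable in the normal random-intercept model. We also bound quantile crossing and the error in the distribution of the individual effects, and show that selecting the basis by counting parameters can worsen the rate of convergence.
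\end{abstract}

\noindent{\it Keywords:} Integrated loss minimization, oracle inequality, penalized fixed-effects, continuous ranked probability score, quantile crossing.

\section{INTRODUCTION}

Frumento and Bottai (2016) write the coefficients of a quantile regression as $\beta(u)=\theta b(u)$, for a known basis $b$, and estimate $\theta$ by minimizing the check loss integrated over $u\in(0,1)$. Frumento, Bottai and Fern\'andez-Val (2021), hereafter FBF, extend this method to longitudinal data. They give the individual effects a second quantile regression, with coefficients $\gamma(v)=\phi c(v)$, whose integrated loss serves as a penalty.

The user must choose $b$ and $c$. FBF recommend parsimony for the sake of precision, propose information criteria that charge equally for every element of $\theta$ or $\phi$, and develop an asymptotic theory in which the bases are fixed. This leaves a basic question open. What does it cost to use more basis functions than necessary?

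Existing results do not settle it. For noncrossing models the integrated loss is half the continuous ranked probability score (Gneiting and Ranjan, 2011). Dombry and Zaoui (2024) bound the error from minimizing this score over a $K$-parameter family by a term of order $\sqrt{K\log n/n}$, which grows with the basis. Madrid Padilla et al.\ (2025) obtain least-squares rates when the model constrains the distribution functions separately at each threshold, but a quantile regression is not of this form. Fast rates for the check loss itself are usually derived from a margin condition on the response (Steinwart and Christmann, 2011; Alquier et al., 2019). The theory of the unrestricted quantile process uses density bounds and conditions on the design, and leaves out the extreme quantiles (Belloni et al., 2019). With individual effects, the usual analysis also lets $N$ and $T$ diverge (Kato et al., 2012; Arellano et al., 2026).

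In this paper, we show that the cost of estimation is governed by the number of covariates, whatever the number of basis functions. The main result is a finite-sample oracle inequality, with leading constant one, that assumes only independence and bounded variances. It is an analogue of the identity $\E\|X\hat\beta-X\beta\|^2=\sigma^2d$ for least squares, which also holds for every design. We apply it to the estimator of FBF without modifying that estimator.

The proof uses offset empirical processes (Liang et al., 2015), the contraction argument of Ledoux and Talagrand (1991), and a reweighting of leverage scores due to Cohen et al.\ (2015). The step that we believe to be new is to apply contraction adaptively, along a random walk whose coordinates freeze at a barrier. Walks of this kind come from discrepancy theory (Lovett and Meka, 2015).

Section 2 sets out the model and the measure of risk. Section 3 states the oracle inequality, and Section 4 derives its consequences for the two levels. Section 5 concerns model selection, and Section 6 concludes. The proofs are in Appendices A and B. Throughout, $C$ denotes a universal constant whose value may change from line to line.

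\section{THE MODEL AND THE ESTIMATOR}

\subsection{Two-level data}

We observe $Y_{it}$ for $i=1,\ldots,N$ and $t=1,\ldots,T$, with level-1 covariates $x_{it}$ and level-2 covariates $z_i$. The covariates are fixed, and $d_x$ and $d_z$ denote the ranks of the two design matrices.

\begin{assumption}\label{a1}
(i) $Y_{it}=\alpha_i^0+e_{it}$, where the variables $\alpha_i^0\sim G_i$ and $e_{it}\sim F_{it}$ are mutually independent. (ii) All of them have variance at most $\sigma^2$.
\end{assumption}

A \emph{model} is a pair of sets $\cB$ and $\cC$ of integrable coefficient functions on $(0,1)$. FBF use $\cB=\{\theta b(\cdot)\}$ and $\cC=\{\phi c(\cdot)\}$. We also allow infinite bases, nonlinear parametrizations, and arbitrary constraints. The model is \emph{correct} if, for some $\beta^0\in\cB$ and $\gamma^0\in\cC$, the functions $x_{it}^\top\beta^0$ and $z_i^\top\gamma^0$ are the quantile functions of $F_{it}$ and $G_i$.

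Let $\rho_u(w)=w(u-I(w\le0))$. The estimator $(\hat\beta,\hat\gamma,\hat\alpha)$ minimizes $L_1+L_2$ over $\cB\times\cC\times\R^N$, where
\[
L_1(\beta,\alpha)=\sum_{i,t}\int_0^1\rho_u(Y_{it}-\alpha_i-x_{it}^\top\beta(u))\dd u,\qquad
L_2(\gamma,\alpha)=\sum_i\int_0^1\rho_v(\alpha_i-z_i^\top\gamma(v))\dd v.
\]
Our results apply to any measurable minimizer. Uniqueness is not needed.

\subsection{Excess integrated loss}

Let $Y$ have distribution function $F$, finite variance, and quantile function $Q(u)=\inf\{y:F(y)\ge u\}$. The excess loss of an integrable function $q$ is
\[
\cE(q,F)=\E\int_0^1\{\rho_u(Y-q(u))-\rho_u(Y-Q(u))\}\dd u=\int_0^1\!\!\int_{Q(u)}^{q(u)}(F(y)-u)\dd y\dd u.
\]
If $S_y$ is the set of $u$ for which $y$ lies between $Q(u)$ and $q(u)$, then
\begin{equation}\label{fub}
\cE(q,F)=\int\!\!\int_{S_y}|F(y)-u|\dd u\dd y.
\end{equation}
Let $F_q(y)=\int_0^1I(q(u)\le y)\dd u$ be the fitted distribution function. Its quantile function $q^\uparrow$ is the rearrangement of $q$ (Chernozhukov et al., 2010). We have
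\begin{equation}\label{dec}
\cE(q,F)=\frac12\int(F_q-F)^2\dd y+\iint_{u<u'}(q(u)-q(u'))_+\dd u\dd u'.
\end{equation}
For nondecreasing $q$ this follows from \eqref{fub}, because $S_y$ is the interval between $F(y)$ and $F_q(y)$. In general, $\cE(q,F)-\cE(q^\uparrow,F)=\int(u-\frac12)(q^\uparrow-q)\dd u$. This equals the last term of \eqref{dec}, since $\int(2u-1)q^\uparrow$ and $\int(2u-1)q$ are the integrals over $u<u'$ of $|q(u')-q(u)|$ and $q(u')-q(u)$.

A bound on $\cE$ therefore controls both the squared Cram\'er distance to the true distribution and the total amount of crossing.

\section{A BASIS-FREE ORACLE INEQUALITY}

We begin with one level. Let $Y_i\sim F_i$, $i=1,\ldots,n$. For an integrable $q:(0,1)\to\R^n$, write
\[
L(q)=\sum_{i=1}^n\int_0^1\rho_u(Y_i-q_i(u))\dd u,\qquad \cE(q)=\sum_{i=1}^n\cE(q_i,F_i).
\]
The subspace $\cV$ below is the column space of the design matrix.

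\begin{theorem}\label{t1}
Let $Y_1,\ldots,Y_n$ be independent with variances at most $\sigma^2$, and let $\cV\subset\R^n$ be a subspace of dimension $d$. Let $\hat q$ be a random integrable function with values in $\cV$. Suppose that $L(\hat q)\le L(q)+\xi$ for a nonrandom integrable $q$ and an integrable random variable $\xi\ge0$. Then
\[
\sqrt{\E\,\cE(\hat q)}\le\sqrt{\cE(q)+\E\xi}+C\sqrt{\sigma d}.
\]
In particular, if $\hat q$ minimizes $L$ over any set $\cM$ of $\cV$-valued integrable functions, then
\begin{equation}\label{oracle}
\sqrt{\frac{\E\,\cE(\hat q)}{n}}\le\inf_{q\in\cM}\sqrt{\frac{\cE(q)}{n}}+C\sqrt{\frac{\sigma d}{n}}.
\end{equation}
\end{theorem}

The remainder in \eqref{oracle} does not involve $\cM$. Enlarging the basis can only decrease the right-hand side. The responses may be discrete, have gaps in their support, or have unrelated distributions, and the design may contain points of leverage one. Ordinary quantile regression is the case in which $\cM$ contains all $\cV$-valued integrable functions.

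For identically distributed responses, no covariates and a noncrossing model, $\hat q$ is a minimum distance estimator in the sense of Wolfowitz (1957), and \eqref{oracle} follows from the triangle inequality. With covariates, that argument compares each $F_i$ with a single observation, and its remainder does not tend to zero.

Put $A=\inf_\cM\cE$. Theorem \ref{t1} gives $\E\,\cE(\hat q)\le A+C\sqrt{A\sigma d}+C\sigma d$, and the middle term cannot be improved. Take $d$ groups of $k$ observations, with $k$ odd. Let each equal $\sigma$ with probability $\frac12+\frac1{4\sqrt k}$ and $-\sigma$ otherwise, and fit one constant per group. The best constant is $\sigma$, and $A\le dk\sigma/4$. The estimate is the group median. By the central limit theorem it equals $-\sigma$ with probability bounded away from zero, and each such error adds $\sigma\sqrt k/2$ to $\cE$. Hence $\E\,\cE(\hat q)-A\ge\sqrt{A\sigma d}/C$.

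In this example the loss is that of median regression. It thus also shows that, under our assumptions, quantile regression at a single order need not have excess loss of order $d/n$.

\section{RISK OF THE TWO-LEVEL ESTIMATOR}

\subsection{Level 1}

The quantile function of a new response from subject $i$ at $x_{it}$ is estimated by $\hat q_{it}=\hat\alpha_i+x_{it}^\top\hat\beta$. Define the average excess loss and the approximation error by
\begin{align*}
R_1&=\frac1{NT}\sum_{i,t}\cE(\hat q_{it}-\alpha_i^0,F_{it}),\\
A_1&=\inf_{\beta\in\cB,\gamma\in\cC}\frac1{NT}\Big\{\sum_{i,t}\cE(x_{it}^\top\beta,F_{it})+\sum_i\cE(z_i^\top\gamma,G_i)\Big\}.
\end{align*}

\begin{theorem}\label{t2}
(i) Under Assumption \ref{a1}, for every $N$, $T$, design and model,
\[
\sqrt{\E R_1}\le\sqrt{A_1}+C\sqrt{\frac{\sigma(N+d_x)}{NT}}.
\]
(ii) Fix any $N$, $T$ and design. Let $\alpha_i^0\sim\mathrm N(0,\sigma^2)$ and $e_{it}\sim\mathrm N(x_{it}^\top\vartheta,\sigma^2)$ independently, with only $\vartheta$ unknown. For all estimators $\hat q_{it}$, of whatever form,
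\[
\sup_\vartheta\E R_1\ge\frac{\sigma(N+d_x)}{26\,NT}.
\]
\end{theorem}

When the covariates include intercepts, the distributions in (ii) form the normal random-intercept model, the simplest example considered by FBF. Every correct model has $A_1=0$. The worst-case risk of the estimator with arbitrarily large bases is therefore within a universal factor of the minimax risk of someone who knows that the data are normal, that the slopes are constant, and what the variances are. By \eqref{dec}, the same upper bound holds for the average amount of crossing in $x_{it}^\top\hat\beta$.

\subsection{Level 2}

To estimate the distribution of the individual effects, the two levels must be separated. Write $x_{it}=(x_{1i},x_{2it})$, where $x_{1i}$ is time-invariant. Partition $\beta=(\beta_1,\beta_2)$ accordingly, and let $\bar x_{2i}$ be the subject mean of $x_{2it}$. Put $m(q)=\int_0^16u(1-u)q(u)\dd u$.

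\begin{assumption}\label{a2}
(i) The model is correct. (ii) $m(\beta_1)=0$ for all $\beta\in\cB$. (iii) For some $\kappa\ge0$ and all $\vartheta$,
$\sum_{i,t}|x_{2it}^\top\vartheta|\le\kappa\sum_{i,t}|(x_{2it}-\bar x_{2i})^\top\vartheta|$.
\end{assumption}

Part (ii) is a location normalization. It entails no loss of generality when $\beta_1$ has free constant terms and $x_{1i}$ is included in $z_i$, as in the application of FBF. In that case the constants can be moved from $\beta$ to $\gamma$ and $\alpha$ without changing $L_1$ or $L_2$. Part (iii) holds for some $\kappa$ whenever the within-subject design has full rank. Let $R_2=N^{-1}\sum_i\cE(z_i^\top\hat\gamma,G_i)$.

\begin{theorem}\label{t3}
(i) Under Assumptions \ref{a1} and \ref{a2},
\[
\E R_2\le C\sigma\left\{\frac{d_z}N+(1+\kappa)\sqrt{\frac{N+d_x}{NT}}\right\}.
\]
(ii) There are fixed distributions and a model satisfying both assumptions, with intercepts only and $\sigma=1$, for which $\E R_2\ge T^{-1/2}/C$ for all $N$ and all $T\ge C$.
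\end{theorem}

The term $d_z/N$ is what one would obtain if the effects were observed. The second term is the price of estimating them. It is larger than the bias term that FBF derive under smoothness conditions, but (ii) shows that its order in $T$ is exact for this estimator when $G_i$ may have atoms. Neither term depends on the bases. For bounded $\sigma$, $d_x$, $d_z$ and $\kappa$, both $R_1$ and $R_2$ tend to zero in mean as $N,T\to\infty$, with no condition on the relative growth of $N$, $T$ and the bases.

\section{MODEL SELECTION}

Any rule that selects a submodel of $\cM$ and fits it has excess loss at least $\inf_\cM\cE$. By \eqref{oracle}, it cannot improve the root risk of fitting all of $\cM$ by more than $C\sqrt{\sigma d/n}$. It can, however, be much worse. The level-2 criterion of FBF is $\mathrm{AIC}_2=\log L_2+k/N$, where $k$ is the number of nonzero parameters. We examine it in the favorable case in which the effects are observed.

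\begin{proposition}\label{p1}
Let $\alpha_1^0,\ldots,\alpha_N^0$ be observed, independent and uniform on $(0,1)$, with $z_i=1$. For $k=1,\ldots,N$, let model $k$ have as its basis the indicators of $k$ equal subintervals of $(0,1)$. The largest model has $\E R_2=1/(12N)$. The model selected by $\mathrm{AIC}_2$ has $R_2\ge N^{-2/3}/384$ with probability tending to one.
\end{proposition}

The criterion charges $k/N$ for a model whose estimation error is $O(1/N)$ for every $k$. This offers an explanation for the tendency toward small models that FBF report.

Our constants are large, and we have not tried to optimize them. The following calculation, which is not used in any proof, indicates the size of the gain from parsimony in regular cases. In a location-shift model with error density $f$, the classical asymptotic variances assign to each unrestricted slope an excess loss of $\int F(1-F)/(2n)$. For a constant slope they give $1/(24n\int f^2)$ (see Zou and Yuan, 2008). The ratio is $6/\pi$ for normal errors and $2$ for logistic errors.

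\section{CONCLUSIONS}

Measured by its own loss, integrated loss minimization pays for covariates and individual effects, and the price stays bounded as basis functions are added. This holds in finite samples, for every design and under misspecification. When the aim is to predict conditional distributions, it is a reason to prefer generous bases.

The results concern expected loss, averaged over quantile orders and over the observed covariate values. They do not cover extrapolation, serial dependence, or inference on a coefficient at a single order. For an extreme quantile in particular, a parsimonious model may still be far more precise. The best constant in Theorem \ref{t1} remains unknown.

\section*{Appendix A - Proof of Theorem 1}

The cases $\sigma=0$ and $d=0$ are immediate, so assume $\sigma>0$ and $d\ge1$. Let $Q_i$ be the quantile function of $F_i$, and define
\[
\Phi_i(t)=\int_{Q_i(u)}^t(F_i(y)-u)\dd y,\qquad
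\nu_i(t)=\int_{Q_i(u)}^t(F_i(y)-I(Y_i\le y))\dd y.
\]
The dependence on $u$ is suppressed. The function $\Phi_i$ is convex and nonnegative. The variable $\nu_i(t)$ has mean zero and is bounded in absolute value by the integrable variable $\int|F_i(y)-I(Y_i\le y)|\dd y$. Moreover,
\begin{equation}\label{knight}
\rho_u(Y_i-t)-\rho_u(Y_i-Q_i(u))=\Phi_i(t)-\nu_i(t).
\end{equation}
For $p\in\R^n$ write $\Phi(p)=\sum_i\Phi_i(p_i)$, and similarly for $\nu$. We shall prove that
\begin{equation}\label{offset}
\int_0^1\E\sup_{p\in\cV}\{\nu(p)-\varepsilon\Phi(p)\}\dd u\le\frac{C\sigma d}{\varepsilon},\qquad0<\varepsilon\le1.
\end{equation}

\subsection*{Step 1: Splitting the process}

Replacing $(Y_i,u)$ by $(-Y_i,1-u)$, it suffices to integrate over $u\le1/2$. The convention for quantiles affects only countably many $u$. Fix $a\in\{\frac14,\frac18,\ldots\}$ and let $u\in(a,2a]$. Set
\[
\mu_i=\E Y_i,\qquad\Delta=2\sigma/\sqrt a,\qquad H_i=[\mu_i-\Delta,\mu_i+\Delta].
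\]
By Chebyshev's inequality, $F_i\le a/4$ to the left of $H_i$ and $F_i\ge1-a/4$ to its right. Hence $Q_i(s)\in H_i$ for $s\in[a/2,5a/2]$, and $|F_i-u|\ge a/2$ outside $H_i$. It follows that
\begin{equation}\label{growth}
|t-\mu_i|\le\Delta+2\Phi_i(t)/a\qquad\text{for all }t.
\end{equation}

Let $J_i=\{y:4a\le F_i(y)\le1-4a\}$, a possibly empty subinterval of $H_i$. Write $\nu_i=\nu_i^c+\nu_i^e$, where the integral defining $\nu_i$ is restricted to $J_i$ in the central part $\nu_i^c$, and to the complement of $J_i$ in the extreme part $\nu_i^e$. We bound the two parts by different methods.

\subsection*{Step 2: The central part}

\begin{lemma}\label{l1}
For $u\in(a,2a]$ and $0<\varepsilon\le1$,
\[
\E\sup_{p\in\cV}\{\nu^c(p)-\varepsilon\Phi(p)\}\le C\Delta d\log(1/a)/\varepsilon.
\]
\end{lemma}

\begin{proof}
Let $w_i(t)\le2\Delta$ be the length of $J_i\cap(-\infty,t)$, and let $W_i(t)$ be the integral of $I(Y_i\le y)$ over that set. On $J_i$ we have $y\ge Q_i(u)$ and $F_i-u\ge F_i/2\ge2a$. Therefore
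\begin{equation}\label{cen}
\nu_i^c=\E W_i-W_i,\qquad w_i\le\frac{\Phi_i}{2a},\qquad\E W_i^2\le2\Delta\,\E W_i\le4\Delta\Phi_i.
\end{equation}
For $r>0$ let $K=\{p\in\cV:\Phi(p)\le r\}$ and $Z_r=\sup_{p\in K}\nu^c(p)_+$, with $Z_r=0$ if $K$ is empty. Otherwise $K$ is convex and compact, and $K-K$ is the unit ball of a norm on its span. By the volume argument, $K$ contains an $h$-net in this norm with at most $(3/h)^d$ points, for each $h\le1$.

Say that $X$ has proxy $v$ if $\E e^{\lambda X}\le e^{\lambda^2v/2}$ for all $\lambda\ge0$. Since $W_i\ge0$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, \eqref{cen} shows that $\nu^c(p)$ has proxy $4\Delta r$ for each $p\in K$.

Next let $p,p'\in K$ be at distance at most $h$, so that $p-p'=h(\tilde p-\tilde p')$ with $\tilde p,\tilde p'\in K$. By \eqref{growth}, $|p_i-p_i'|\le h(2\Delta+f_i)$ for numbers $f_i\ge0$ with $\sum f_i\le4r/a$. Put $\delta_i=|w_i(p_i)-w_i(p_i')|$. Then $\delta_i\le\min(2\Delta,|p_i-p_i'|)$, and $\sum\delta_i\le r/a$ by \eqref{cen}. Thus
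\[
\sum_i\delta_i^2\le2h\Delta\sum_i\delta_i+2h\Delta\sum_if_i\le10h\Delta r/a.
\]
The variable $\nu_i^c(p_i)-\nu_i^c(p_i')$ is centered and ranges in an interval of length $\delta_i$. By Hoeffding's lemma, $\nu^c(p)-\nu^c(p')$ has proxy $10h\Delta r/a$.

Take nets at the scales $h_j=a4^{-j}$, $j\ge0$, and link each point of net $j+1$ to a point of net $j$ within distance $h_j$. The positive part of a maximum of $M$ variables with proxy $v$ has $L^4$ norm at most $C\sqrt{v\log(eM)}$. The union of the nets is dense in $K$ and $\nu^c$ is continuous. Summing over the links gives
\[
\|Z_r\|_4\le C\sum_{j\ge0}2^{-j}\sqrt{\Delta rd\{\log(1/a)+j\}}\le C\sqrt{\Delta rd\log(1/a)}.
\]
Finally, put $r_0=\Delta d\log(1/a)/\varepsilon^2$ and $r_k=2^kr_0$, so that $\|Z_{r_k}\|_4\le C\varepsilon r_02^{k/2}$. The supremum in the lemma is at most $Z_{r_0}+\sum_{k\ge1}(Z_{r_k}-\varepsilon r_{k-1})_+$. Since $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$, its expectation is at most $C\varepsilon r_0\sum_{k\ge0}2^{-k}$.
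\end{proof}

\subsection*{Step 3: A random walk with frozen coordinates}

The extreme part includes the neighborhood of $Q_i(u)$, where $\Phi_i$ can be arbitrarily flat. We shall compare it with a linear process whose coefficients are small and are the same for all $u\in(a,2a]$. The coefficients are built from the following variant of the reweighting lemma of Cohen et al.\ (2015).

\begin{lemma}\label{l2}
Let $A\subset\{1,\ldots,n\}$ and $\tau>0$. There are a set $A'\subset A$ with $|A\setminus A'|\le d/\tau$ and vectors $s^i\in\R^n$, $i\in A'$, supported on $A$, such that
\[
(s^i)^\top p=p_i\ \text{ for all }p\in\cV,\qquad\|s^i\|_\infty\le\tau,\qquad\sum_{i\in A'}\|s^i\|_2^2\le d.
\]
\end{lemma}

\begin{proof}
Let $x_1,\ldots,x_n\in\R^d$ be the rows of a matrix whose columns span $\cV$. For $\lambda>0$, minimize $\log\det M+\tau\sum_{j\in A}t_j$ over $t\in[0,\infty)^A$, where $M=\lambda I_d+\sum_{j\in A}e^{-t_j}x_jx_j^\top$. A minimizer exists because $\log\det M\ge d\log\lambda$. At the minimizer, the numbers $h_j=e^{-t_j}x_j^\top M^{-1}x_j$ satisfy $h_j\le\tau$, with equality if $t_j>0$. As $\sum h_j\le d$, the set $A'=\{j:t_j=0\}$ has $|A\setminus A'|\le d/\tau$.

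For $i\in A'$ and $j\in A$ put $s_j^i=e^{-t_j}x_j^\top M^{-1}x_i$. Then $|s_j^i|\le\sqrt{h_ih_j}\le\tau$ and
\[
\|s^i\|_2^2\le x_i^\top M^{-1}(M-\lambda I_d)M^{-1}x_i\le h_i.
\]
Also $x_i-\sum_js_j^ix_j=\lambda M^{-1}x_i$, whose squared norm is at most $\lambda h_i\le\lambda\tau$. Let $\lambda\to0$ along a sequence on which $A'$ is constant and the $s^i$ converge.
\end{proof}

Set $\tau=\varepsilon a/4$, $\pi=\min(1,16a)$ and $\ell=\lceil n/2\rceil$, and fix one choice in Lemma \ref{l2} for each $A$. Let $(i_1,\ldots,i_n)$ be a uniform random permutation. Let $\eta_1,\ldots,\eta_\ell$ equal $\pm1$ with probability $\pi/2$ each, and $0$ otherwise. The permutation, the $\eta_k$ and the responses are mutually independent.

Start from $g^0=0\in\R^n$ and $D_0=\emptyset$. At step $k=1,\ldots,\ell$, apply Lemma \ref{l2} to $A=\{j:|g_j^{k-1}|\le\tau\}$.
\begin{itemize}
\item If $i_k\in A'$, \emph{accept} it: set $g^k=g^{k-1}+\eta_ks^{i_k}$ and $D_k=D_{k-1}$.
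\item Otherwise \emph{defer} it: set $g^k=g^{k-1}$ and $D_k=D_{k-1}\cup\{i_k\}$.
\end{itemize}

Only coordinates in $A$ move, each by at most $\tau$. Given the past, $i_k$ is uniform on $n-k+1\ge\ell$ indices. Hence each step increases $\E\|g^k\|_2^2$ by at most $\pi d/\ell$. At step $k$, at most $\|g^{k-1}\|_2^2/\tau^2+d/\tau$ indices lie outside $A'$. These facts give, for all $k\le\ell$,
\begin{equation}\label{walk}
\|g^k\|_\infty\le\frac{\varepsilon a}2,\qquad\E\|g^k\|_2^2\le16ad,\qquad\E|D_\ell|\le\frac{16ad}{\tau^2}+\frac d\tau\le\frac{260\,d}{\varepsilon^2a}.
\end{equation}
The walk depends neither on the responses nor on $u\in(a,2a]$.

\subsection*{Step 4: The extreme part}

\begin{lemma}\label{l3}
For $0<\varepsilon\le1$,
\[
\int_a^{2a}\E\sup_{p\in\cV}\{\nu^e(p)-2\varepsilon\Phi(p)\}\dd u\le C\sigma d\sqrt a/\varepsilon.
\]
\end{lemma}

\begin{proof}
Write $Q(u)=(Q_1(u),\ldots,Q_n(u))$ and, for $0\le k\le\ell$, define
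\[
X_k=\sup_{p\in\cV}\Big\{(g^k)^\top(p-Q(u))+\sum_{i\in D_k\cup\{i_{k+1},\ldots,i_\ell\}}\nu_i^e(p_i)-\varepsilon\Phi(p)\Big\}.
\]
By \eqref{growth} and \eqref{walk}, each $X_k$ is finite and integrable. Every index belongs to $\{i_1,\ldots,i_\ell\}$ with probability $\ell/n\ge1/2$. Jensen's inequality and $\Phi\ge0$ therefore give
\begin{equation}\label{half}
\frac\ell n\,\E\sup_{p\in\cV}\{\nu^e(p)-2\varepsilon\Phi(p)\}\le\E X_0.
\end{equation}

\emph{Part 1: $\E X_{k-1}\le\E X_k$.} Condition on the permutation, on $\eta_1,\ldots,\eta_{k-1}$, and on all responses except $Y_i$, where $i=i_k$. If $i$ is deferred, then $X_k=X_{k-1}$. If it is accepted, then $X_{k-1}=\sup_p\{B(p)+\nu_i^e(p_i)\}$ for a fixed function $B$.

Let $Y_i'$ be an independent copy of $Y_i$. By Jensen's inequality, the expectation does not decrease if we subtract from $\nu_i^e$ its version computed from $Y_i'$. The difference is $\zeta_i\psi_i$, where
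\[
\psi_i(t)=\int_{Q_i(u)}^tI\big(y\notin J_i,\ \min(Y_i,Y_i')\le y<\max(Y_i,Y_i')\big)\dd y
\]
and $\zeta_i$ is the sign of $Y_i-Y_i'$, with ties broken at random. The sign is fair and independent of the unordered pair $\{Y_i,Y_i'\}$.

The function $\psi_i$ is nondecreasing and $1$-Lipschitz. Write $Y_i=Q_i(U)$ and $Y_i'=Q_i(U')$ with $U,U'$ uniform. If both lie in $[4a,1-4a]$, then $\psi_i$ vanishes identically. So $\psi_i\not\equiv0$ with probability at most $\pi$. For any $\psi_i$, averaging over the sign gives
\begin{align*}
\E_\zeta\sup_p\{B(p)+\zeta_i\psi_i(p_i)\}
&\le\tfrac12\sup_{p,p'}\{B(p)+B(p')+|p_i-p_i'|\}\\
&=\E_\zeta\sup_p\{B(p)+\zeta_ip_i\}=:M_1.
\end{align*}
Also $M_0:=\sup_pB(p)\le M_1$. The conditional expectation of $X_{k-1}$ is thus at most
\[
(1-\pi)M_0+\pi M_1=\E_\eta\sup_p\{B(p)+\eta_kp_i\}.
\]
Since $p_i=(s^i)^\top p$ on $\cV$ and $\eta_k(s^i)^\top Q(u)$ has mean zero, this is the conditional expectation of $X_k$.

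Writing $g=g^\ell$ and $D=D_\ell$, we have shown that
\begin{equation}\label{two}
\E X_0\le\E\sum_{j=1}^n\sup_t\{g_j(t-Q_j(u))-\varepsilon\Phi_j(t)\}+\E\sup_{p\in\cV}\sum_{i\in D}\nu_i^e(p_i).
\end{equation}

\emph{Part 2: The linear term.} Put $h=g_j/\varepsilon$, so that $|h|\le a/2$. The expression in braces equals $\varepsilon\int_{Q_j(u)}^t(u+h-F_j(y))\dd y$. It is maximized at $t=Q_j(u+h)$, where it is at most $g_j\{Q_j(u+h)-Q_j(u)\}$. Because $h$ does not depend on $u$,
\[
g_j\int_a^{2a}\{Q_j(u+h)-Q_j(u)\}\dd u=g_j\int_0^h\{Q_j(2a+s)-Q_j(a+s)\}\dd s\le\frac{2\Delta g_j^2}\varepsilon.
\]
By \eqref{walk}, the first term of \eqref{two} integrates to at most $32\Delta ad/\varepsilon=64\sigma d\sqrt a/\varepsilon$.

\emph{Part 3: The deferred term.} The set $D$ is independent of the responses. Condition on it and symmetrize as in Part 1. This bounds the term by $\E\sup_p\sum_{i\in D}\zeta_i\psi_i(p_i)$, where $|\psi_i|\le|Y_i-Y_i'|$.

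We use the following standard inequality (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8). If a class of functions $f$ on a finite set has envelope $\bar f$, and its subgraphs have Vapnik--Chervonenkis dimension at most $v$, where $v\ge1$, then
\[
\E_\zeta\sup_f\sum_i\zeta_if(i)\le C\Big\{v\sum_i\bar f(i)^2\Big\}^{1/2}.
\]
Since $\psi_i$ is continuous and nondecreasing, $t<\psi_i(p_i)$ holds exactly when $p_i$ exceeds a threshold in $[-\infty,\infty]$ determined by $(i,t)$. The subgraphs of the functions $i\mapsto\psi_i(p_i)$, $p\in\cV$, thus have dimension no larger than those of the linear space $\cV$, which is at most $d+1$ (ibid., Lemma 2.6.15). By Jensen's inequality and \eqref{walk}, the deferred term is at most
\[
C\sigma\sqrt{d\,\E|D|}\le\frac{C\sigma d}{\varepsilon\sqrt a}.
\]
Integrating over $(a,2a]$ and using \eqref{half} proves the lemma.
\end{proof}

\subsection*{Step 5: Conclusion}

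Apply Lemmas \ref{l1} and \ref{l3} with $\varepsilon/3$ in place of $\varepsilon$. The interval $(a,2a]$ contributes at most $C\sigma d\sqrt a\log(1/a)/\varepsilon$ to the left side of \eqref{offset}. These bounds are summable over dyadic $a$, which proves \eqref{offset}.

Write the right side of \eqref{offset} as $r/\varepsilon$. By \eqref{knight}, the hypothesis $L(\hat q)\le L(q)+\xi$ implies
\[
(1-\varepsilon)\cE(\hat q)\le\cE(q)+\xi-\int_0^1\nu(q(u))\dd u+\int_0^1\sup_{p\in\cV}\{\nu(p)-\varepsilon\Phi(p)\}\dd u.
\]
Let $x=\E\,\cE(\hat q)$ and $x_0=\cE(q)+\E\xi$. Taking expectations shows that $x$ is finite and that $x\le x_0+\varepsilon x+r/\varepsilon$ for all $\varepsilon\in(0,1)$. If $x>r$, take $\varepsilon=\sqrt{r/x}$. Then $x\le x_0+2\sqrt{rx}$, and so $\sqrt x\le\sqrt{x_0}+2\sqrt r$. If $x\le r$, the same conclusion is immediate. \hfill$\square$

\section*{Appendix B - Remaining proofs}

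\subsection*{B1. Proof of Theorem \ref{t2}}

\emph{Part 1: Upper bound.} We treat the individual effects as additional observations, a familiar device in mixed models (e.g., Lee and Nelder, 1996). Apply Theorem \ref{t1} to the $NT+N$ independent variables $(e_{it},\alpha_i^0)$. Given $(\beta,\gamma,\alpha)$, put $\delta_i=\alpha_i-\alpha_i^0$ and
\[
q_{it}(u)=\delta_i+x_{it}^\top\beta(u),\qquad q_i(u)=z_i^\top\gamma(u)-\delta_i.
\]
Then $L(q)=L_1(\beta,\alpha)+L_2(\gamma,\alpha)$. All these functions take values in one nonrandom subspace of dimension at most $(N+d_x)+N$. For fixed $(\beta,\gamma)\in\cB\times\cC$, the feasible choice $\alpha=\alpha^0$ gives a nonrandom $q$, whose loss is at least that of the estimator. Use Theorem \ref{t1} with $\xi=0$, drop the nonnegative level-2 terms on the left, and take the infimum over $(\beta,\gamma)$.

\emph{Part 2: Lower bound.} Give $\vartheta$ the prior $\mathrm N(0,k\sigma^2I)$. The posterior distribution of $\mu_{it}=\alpha_i^0+x_{it}^\top\vartheta$ is normal, with a nonrandom variance $\sigma^2h_{it}$. Here $h_{it}\le1$, since $Y_{it}$ estimates $\mu_{it}$ with mean squared error $\sigma^2$.

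Let $F$ be the distribution function of $\mathrm N(\mu_{it},\sigma^2)$. Its posterior mean $\bar F$ is a normal distribution function with variance $\sigma^2(1+h_{it})$. By \eqref{dec}, the posterior expected excess loss of any estimator is at least
\begin{align*}
\frac12\int\var(F(y)\mid Y)\dd y&=\frac12\int\bar F(1-\bar F)-\frac12\int F(1-F)\\
&=\frac{\sigma(\sqrt{1+h_{it}}-1)}{2\sqrt\pi}\ge\frac{\sqrt2-1}{2\sqrt\pi}\,\sigma h_{it}.
\end{align*}
Further conditioning reduces the posterior variances. Conditioning on $\vartheta$ gives $\sum h_{it}\ge NT/(T+1)\ge N/2$. Conditioning on $\alpha^0$ gives $\liminf_{k\to\infty}\sum h_{it}\ge d_x$. Now use $\max(N/2,d_x)\ge(N+d_x)/3$ and $(\sqrt2-1)/(6\sqrt\pi)>1/26$. \hfill$\square$

\subsection*{B2. Proof of Theorem \ref{t3}}

\emph{Part 1: From excess loss to location.} Let $F$ have variance at most $\sigma^2$, and let $k(y)$ be the inner integral in \eqref{fub}. The Lebesgue measure of $S_y$ is at most $2\sqrt{k(y)}$, and $u(1-u)\le F(y)(1-F(y))+|F(y)-u|$. Hence
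\[
\int_0^1u(1-u)|q-Q|\dd u=\int\!\!\int_{S_y}u(1-u)\dd u\dd y\le2\int F(1-F)\sqrt k+\int k.
\]
We have $\int F^2(1-F)^2\le\frac14\int F(1-F)\le\sigma/4$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{loc}
|m(q)-m(Q)|\le6\sqrt{\sigma\cE(q,F)}+6\cE(q,F).
\end{equation}

\emph{Part 2: The individual effects.} Put $\delta_i=\hat\alpha_i-\alpha_i^0$ and $\vartheta=m(\hat\beta_2-\beta_2^0)$. By Assumption \ref{a2}(ii),
\[
D_{it}:=m(\delta_i+x_{it}^\top\hat\beta)-m(x_{it}^\top\beta^0)=\delta_i+x_{2it}^\top\vartheta.
\]
Subtracting subject means shows that $\sum_{i,t}|(x_{2it}-\bar x_{2i})^\top\vartheta|\le2\sum_{i,t}|D_{it}|$. Assumption \ref{a2}(iii) therefore gives $T\sum_i|\delta_i|\le(1+2\kappa)\sum_{i,t}|D_{it}|$. By \eqref{loc}, Theorem \ref{t2} and $(N+d_x)/(NT)\le2$,
\[
\frac1N\E\sum_i|\delta_i|\le6(1+2\kappa)\big(\sqrt{\sigma\E R_1}+\E R_1\big)\le C(1+\kappa)\sigma\sqrt{\frac{N+d_x}{NT}}.
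\]

\emph{Part 3: The level-2 fit.} The function $s\mapsto\int_0^1\rho_v(s-q(v))\dd v$ has right derivative $F_q(s)-\frac12$, so it is $\frac12$-Lipschitz. Since $\hat\gamma$ minimizes $L_2(\cdot,\hat\alpha)$ over $\cC$,
\[
L_2(\hat\gamma,\alpha^0)\le L_2(\gamma^0,\alpha^0)+\sum_i|\delta_i|.
\]
Apply Theorem \ref{t1} to $\alpha_1^0,\ldots,\alpha_N^0$ with $d=d_z$ and $\xi=\sum_i|\delta_i|$. This proves (i).

\emph{Part 4: Sharpness.} Let $\alpha_i^0=0$, and let $e_{it}$ be uniform on $(-\frac12,\frac12)$, with distribution function $F$. Take $\cB=\{u\mapsto u-\frac12\}$, and let $\cC$ contain all integrable functions. Optimality in $\alpha_i$ and the Lipschitz property in Part 3 give
\[
\Big|\sum_t\{F(e_{it}-\hat\alpha_i)-\tfrac12\}\Big|\le\tfrac12.
\]
As $F$ is nondecreasing and $1$-Lipschitz, $\hat\alpha_i\le T^{-1/2}$ implies $\sum_te_{it}\le\sqrt T+\frac12$. By the central limit theorem, there is $c_0>0$ such that $\Pr(\hat\alpha_i>T^{-1/2})\ge c_0$ for all $i$, all $N$ and all large $T$.

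Applying \eqref{dec} to the empirical distribution function $\hat G$ of the $\hat\alpha_i$ shows that $\hat\gamma$ is its quantile function. Thus $R_2\ge\frac12T^{-1/2}\{1-\hat G(T^{-1/2})\}^2$, and Jensen's inequality gives $\E R_2\ge\frac12c_0^2T^{-1/2}$. \hfill$\square$

\subsection*{B3. Proof of Proposition \ref{p1}}

Let $G_N$ be the empirical distribution function. Then $L_2(\gamma,\alpha^0)/N=\ell_N+\cE(\gamma,G_N)$, where $\ell_N=\frac12\int G_N(1-G_N)\to1/12$ in probability. Model $N$ fits $G_N$ exactly, so its risk is $\frac12\int_0^1y(1-y)\dd y/N=1/(12N)$.

In model $k$ the fitted coefficients are sample quantiles, so all $k$ are nonzero almost surely. Rounding $G_N$ to the nearest multiple of $1/k$ gives a distribution in model $k$ with $\cE(\cdot,G_N)\le1/(8k^2)$. On the event $\ell_N\ge1/16$, therefore,
\[
\frac kN\le\mathrm{AIC}_2(k)-\log(N\ell_N)\le\frac kN+\frac2{k^2}.
\]
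Comparison with $k=\lceil N^{1/3}\rceil$ shows that the selected value satisfies $\hat k\le4N^{1/3}$. Every distribution function in model $k$ takes only values that are multiples of $1/k$. Its squared Cram\'er distance from the uniform distribution is thus at least $1/(12k^2)$. By \eqref{dec}, $R_2\ge1/(24\hat k^2)\ge N^{-2/3}/384$. \hfill$\square$

\section*{References}
\small
\begin{description}
\item Alquier, P., Cottet, V., and Lecu\'e, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann. Statist.} 47.
\item Arellano, M., Higgins, A., and Weidner, M. (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.
\item Belloni, A., Chernozhukov, V., Chetverikov, D., and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. \emph{J. Econometrics} 213.
\item Chernozhukov, V., Fern\'andez-Val, I., and Galichon, A. (2010). Quantile and probability curves without crossing. \emph{Econometrica} 78.
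\item Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. \emph{Proc. ITCS}.
\item Dombry, C., and Zaoui, A. (2024). Distributional regression: CRPS-error bounds for model fitting, model selection and convex aggregation. arXiv:2411.13974.
\item Frumento, P., and Bottai, M. (2016). Parametric modeling of quantile regression coefficient functions. \emph{Biometrics} 72.
\item Frumento, P., Bottai, M., and Fern\'andez-Val, I. (2021). Parametric modeling of quantile regression coefficient functions with longitudinal data. \emph{J. Amer. Statist. Assoc.} 116. arXiv:2006.00160.
\item Gneiting, T., and Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. \emph{J. Bus. Econom. Statist.} 29.
\item Kato, K., Galvao, A. F., and Montes-Rojas, G. V. (2012). Asymptotics for panel quantile regression models with individual effects. \emph{J. Econometrics} 170.
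\item Ledoux, M., and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Lee, Y., and Nelder, J. A. (1996). Hierarchical generalized linear models. \emph{J. Roy. Statist. Soc. B} 58.
\item Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134.
\item Lovett, S., and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44.
\item Madrid Padilla, C. M., Madrid Padilla, O. H., and Chatterjee, S. (2025). Risk bounds for distributional regression. arXiv:2505.09075.
\item Steinwart, I., and Christmann, A. (2011). Estimating conditional quantiles with the help of the pinball loss. \emph{Bernoulli} 17.
\item van der Vaart, A. W., and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wolfowitz, J. (1957). The minimum distance method. \emph{Ann. Math. Statist.} 28.
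\item Zou, H., and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. \emph{Ann. Statist.} 36.
\end{description}

\end{document}
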